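# The Price of Unknown Topology in Multi-Stage Systems with End-to-End Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-stage system, a job travels down a tree of agents and only its final cost is reported back. We determine how well the agents can learn when none of them knows anything about the tree below it.

The answer is governed by the product $W$ of the numbers of children along a route. We give a distributed policy with one parameter $\epsilon$. With probability $1-\delta$, its regret against every route, at every time $t$, is at most $2\epsilon t+O(W\log(W/\delta)/\epsilon)$. This holds at any depth, against an adaptive adversary, and even if all agents off the route misbehave. It yields $O(\sqrt T)$ regret on every fixed tree. The previous bound was $O(T^{L/(L+1)})$ for a known number $L$ of stages.

We then prove that no other trade-off is possible. Given any policy without downstream knowledge, some tuning of ours matches its high-probability regret up to a universal constant on all trees simultaneously, for all $\delta\le\min\{1/64,1/W\}$. Consequently, ignorance of the topology can cost a factor exponential in the size of the tree, and it rules out best-of-both-worlds guarantees. Finally, if each subtree discloses one of $M$ ratings, the optimal coefficient of $\sqrt T$ on trees with $N$ leaves is $\exp(\Theta(M(N^{1/M}-1)))$.

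## 1 Introduction

Networked services are often assembled from parts run by different operators. A robot offloads a job to an edge provider, which may process it directly or pass it to one of several subcontractors. A router hands a packet to a neighboring domain, which may contain one path or thousands. The sender learns how well the job was served, but not what lies behind the agent it chose.

Hou [11] modeled such systems as trees of learners with end-to-end bandit feedback. That paper observed that an agent must *educate* its children, because a child learns only from the jobs it receives. Its $\epsilon$-EXP3 algorithm has regret $O(T^{L/(L+1)})$ with $L$ stages. It also proved a lower bound of $\Omega(T^{(L-1)/L})$ for a class of time-homogeneous policies, and left time-varying policies open.

To decide how much education to provide, $\epsilon$-EXP3 uses the depth of the tree and its maximum degree. Without such information, a parent faces a basic difficulty. A child with poor outcomes may be a single bad server, on which further jobs are wasted. It may also be a large system that has not yet found its one good server. The two cases can produce identical feedback for a long time.

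We resolve this difficulty up to universal constants. For a leaf $\ell$, let $W_\ell$ be the product of the numbers of children of its ancestors, and let $W=\max_\ell W_\ell$.

We first propose the $\epsilon$-Prod algorithm. Each node receives an education budget from its parent and divides almost all of it among its children. Its only per-job message is the one scalar that $\epsilon$-EXP3 also sends. With $\beta=2\epsilon T$, the regret is, with probability $1-\delta$,
$$O\Big(\beta+\frac{WT\log(W/\delta)}{\beta}\Big).$$
Nesting bandit algorithms usually loses a factor at every stage. We avoid this by making both the bonuses and the estimation noise telescope along each route.

Next, we prove a lower bound for all policies in which nothing but costs travels upward. They may vary with time, share randomness, and send unlimited messages downward. Every such policy has a number $\beta$ for which its $(1-\delta)$-quantile regret on every tree is
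$$\Omega\Big(\min\Big\{T,\ \beta+\frac{WT\log(1/\delta)}{\beta}\Big\}\Big).$$
Thus education has an unavoidable price, which appears in $W$ and not in the exponent of $T$. The lower-bound tree of [11] has only $L+1$ leaves, but it has $W=2^L$.

Finally, we quantify how much disclosure removes the exponential price. On trees with $N$ leaves, a rating of $\log_2\log N\pm O(1)$ bits per subtree is necessary and sufficient for regret $\mathrm{poly}(N)\sqrt T$.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 recalls a tool for a single node. Section 5 presents and analyzes $\epsilon$-Prod. Section 6 proves the lower bounds, Section 7 treats partial disclosure, and Section 8 concludes.

## 2 Related Work

**Hierarchies of learners.** The closest work is [11], whose model and forwarded reach probability we adopt. Singla, Hassani, and Krause [20] study two stages in which the root can withhold feedback. Kao, Wei, and Subramanian [12] obtain near-optimal regret for stochastic costs, with bonuses that depend on the number of downstream actions. Zhang et al. [21] study multi-layer inference with resource constraints. In extensive-form games, Fiegel et al. [6] adapt to an unknown tree at little cost. Their single learner observes whole trajectories, which our agents cannot do.

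**Bonuses and learning rates.** A bonus inversely proportional to a sampling probability originates in EXP3.P [4]. Compensating a rarely selected learner is the central idea of corralling [1, 2, 7]. Policy optimization propagates similar bonuses by dynamic programming over downstream states [15, 17]. Our nodes use the multi-rate form [9] of the Prod algorithm [5]. Our contribution on the algorithmic side is the budget rule and an analysis of entire routes that needs no downstream information.

**The cost of adaptation.** Trade-offs of the form $\beta+WT/\beta$ are known for a single learner. Examples include favored arms [16], an unknown fraction of optimal arms [22], an unknown smoothing bandwidth [14], and model selection [18]. A root that dictated entire routes could use such methods, at the cost of additional logarithmic factors. In our policy every agent chooses its own action. Our lower bound combines the two-instance argument of this literature, the common-noise idea of [10], and a symmetry argument for trees.

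**Search and advice.** The product $W_\ell$ appears in Knuth's estimator of tree size [13], and inverse path probabilities govern Levin tree search [19]. Section 7 is in the spirit of advice complexity [8].

## 3 System Model

The system is a rooted tree with root $r$. Each non-leaf node $i$ has a finite set $\mathcal C_i$ of at least two children, attached to ports $1,\dots,|\mathcal C_i|$. A *shape* $\mathcal S$ is a tree without port numbers. The root has depth 0. Trees are finite unless stated otherwise, and logarithms are natural.

In round $t$, the root receives a job. Each node that receives the job forwards it to one child, until it reaches a leaf $\ell_t$. The cost $c[\ell_t,t]\in[0,1]$ is then relayed to the nodes on the route. Define
$$R_\ell(T)=\sum_{t=1}^T\big(c[\ell_t,t]-c[\ell,t]\big),\qquad R(T)=\max_\ell R_\ell(T).$$
In our upper bound, the costs of a round may depend on all earlier rounds. Our lower bounds use cost sequences fixed in advance.

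**Definition 1.** A policy is *blind* if all nodes run one program whose only inputs are:

- the node's number of ports;
- the round index and the horizon;
- a random seed shared by all nodes;
- messages from the node's parent;
- the costs of the jobs that the node has handled.

A node may send arbitrary messages to its children at any time.

Using one program is no restriction, since a parent can tell each child its address. The program may even be designed for a particular shape. The definition only excludes information from below other than costs.

**Definition 2.** The *branching product* of a leaf $\ell$ is $W_\ell=\prod_i|\mathcal C_i|$, taken over the proper ancestors $i$ of $\ell$. We write $W(\mathcal S)=\max_\ell W_\ell$.

A uniformly random route ends at $\ell$ with probability $1/W_\ell$. Hence $W$ is at least the number of leaves, with equality for complete trees.

Fix a policy and a horizon $T$. Let $\bar R(\mathcal S)$ be the supremum of $E[R(T)]$ over all port numberings of $\mathcal S$ and all fixed cost sequences. Let $Q_\delta(\mathcal S)$ be the smallest $x\ge0$ such that $P(R(T)>x)\le\delta$ for all these numberings and sequences.

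## 4 Preliminary: Several Learning Rates at One Node

Consider one node with positive shares $q_j$ on its children, summing to one. Give each child $K$ positive learning rates $\eta[j,k]$, with weights initialized to $w[j,k]=q_j/K$. In each step the node uses the distribution
$$x_j=\frac{\sum_k\eta[j,k]\,w[j,k]}{\sum_{j',k}\eta[j',k]\,w[j',k]}.\tag{1}$$
It then obtains a score $z_j$ for each child and updates
$$w[j,k]\leftarrow w[j,k]\,\big(1+\eta[j,k]\,z_j\big).\tag{2}$$

The following is the basic inequality of ML-Prod [9].

**Lemma 1.** Suppose that in every step $\sum_jx_jz_j\le0$, and $|\eta[j,k]z_j|\le1/2$ for all $j,k$. Then, for all $j$, $k$, and $t$,
$$\sum_{s\le t}\big(z_{j,s}-\eta[j,k]\,z_{j,s}^2\big)\le\frac{\log(K/q_j)}{\eta[j,k]}.$$

*Proof.* The weights stay positive. By (1), the change in their sum is a positive multiple of $\sum_jx_jz_j$. The sum therefore never exceeds one, and so $\sum_{s\le t}\log(1+\eta[j,k]z_{j,s})\le\log(K/q_j)$. Now use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. ∎

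## 5 Policy with End-to-End Bandit Feedback and Unknown Topology

The root has budget $a_r=\epsilon\in(0,1)$. A node $i$ at depth $h$ retains the fraction $(h+2)^{-2}$ of its budget. It divides the rest, denoted $b_i$, according to shares $q_j$. The default shares are $q_j=1/|\mathcal C_i|$, and other shares are used only in Section 7. A child is told its budget and depth with its first job.

Each job carries the probability $v$ that it reaches the current node. The node scores each child by an importance-weighted reward plus a bonus, which is large when the child's traffic is small relative to its budget. If $v$ is at most the node's own budget, neither the node nor its descendants learn from the job.

Let $K_h=1+\lceil2\log_2(h+2)\rceil$.

---

**Algorithm 1: $\epsilon$-Prod at node $i$ of depth $h$**

1. Set $b_i=a_i\big(1-(h+2)^{-2}\big)$, and $a_j=q_jb_i$ for each $j\in\mathcal C_i$.
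2. For $0\le k<K_{h+1}$, set $\eta[j,k]=2^{-k}a_j/500$ and $w[j,k]=q_j/K_{h+1}$.
3. On receiving a job with value $v$ (at the root, $v=1$), compute $x$ by (1) and draw a child $f\sim x$.
4. If $v\le a_i$, forward the job to $f$ with value 0 and make no update.
5. Otherwise, let $v_j=vx_j$ and forward the job to $f$ with value $v_f$. Let $g$ be one minus the returned cost, and apply (2) with
$$z_j=\frac{g\,\mathbf 1\{f=j,\ v_j>a_j\}}{v_j}-\frac gv+\frac2v\Big(\min\Big\{1,\frac{a_j}{v_j}\Big\}-\frac{b_i}v\Big).\tag{3}$$
6. Relay the cost to the parent.

---

We set all scores to zero in rounds without an update. Lemma 1 applies at every node. Indeed, the $x$-average of the first term of (3) is at most $g/v$, and $\sum_jx_ja_j/v_j=b_i/v$, so $\sum_jx_jz_j\le0$. Moreover, $v>a_i\ge a_j$ whenever the node updates, so
$$|z_j|\le4/a_j,\qquad|\eta[j,k]z_j|\le4/500.\tag{4}$$

**Remark 1.** A leaf's budget can pay for the noise of all its ancestors together if they learn at a rate proportional to that budget. An ancestor does not know this rate, so it maintains several. The retained fractions allow distant ancestors to use faster rates. As a result, only $O(\log L)$ ancestors of a leaf at depth $L$ need the leaf's rate.

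We now analyze one route $r=j_0,j_1,\dots,j_L=\ell$. Write $a_h,b_h,q_h$ for the quantities of $j_h$, and let
$$\pi_h=q_1\cdots q_h,\qquad\kappa_h=a_h/(h+2)^2.$$
The product of the factors in line 1 telescopes, which gives
$$a_h=\epsilon\pi_h\,\frac{h+2}{2(h+1)}\ge\frac{\epsilon\pi_h}2.\tag{5}$$

Fix a round. Let $E_t$ denote expectation given the earlier rounds and $c[\ell,t]$. We use the following notation.

- $g$ is the realized reward, and $g_\ell=1-c[\ell,t]$.
- $I_h$ indicates that the job reaches $j_h$, and $v_h=E_t[I_h]$.
- $z_h$ is the score that $j_{h-1}$ gives to $j_h$.
- $n$ is the largest index in $\{0,\dots,L\}$ such that $v_h>a_h$ for all $h\le n$.
- $H=\max\{h\le n:I_h=1\}$.

The index $n$ is determined before the job is routed. Our first step bounds the total noise on the route, with no dependence on $L$.

**Lemma 2.** In every round,
$$\sum_{h=1}^L|z_h|\le\frac{10}{v_H},\qquad E_t\big[v_H^{-2}\big]\le\frac2{v_n}.$$
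Moreover, $E_t[z_h^2]\le16/v_h$ for $h\le n$, $E_t[z_h^2]\le9/v_n$ for $h=n+1$, and $z_h=0$ for $h>n+1$.

*Proof.* See Appendix A. ∎

Our second step shows that the scores overestimate the regret by enough to pay for this noise.

**Lemma 3.** In every round,
$$E_t\Big[g+\sum_{h=1}^Lz_h\Big]\ge g_\ell-2\epsilon+\frac{a_n}{v_n}+2\sum_{h=1}^n\frac{\kappa_h}{v_h}.$$

*Proof.* See Appendix B. ∎

We can now prove the regret bound.

**Theorem 1.** Suppose that the ancestors of a leaf $\ell$ at depth $L$ run $\epsilon$-Prod. A job that leaves the route to $\ell$ may be assigned an arbitrary cost in $[0,1]$. Then, with probability at least $1-\delta$, for all $t\ge1$,
$$R_\ell(t)\le2\epsilon t+\frac{2000}{\epsilon\pi_L}\Big(\Lambda_\ell+\log\frac1\delta\Big),$$
where
$$\Lambda_\ell=\sum_{h=1}^L\min\Big\{1,\frac{(L+2)^2\pi_L}{\pi_h}\Big\}\log\frac{K_L}{q_h}.$$

*Proof.* Let $\eta_h$ be the largest rate of $j_h$ that does not exceed $\max\{a_L,\kappa_h\}/500$. The rates decrease by factors of two, from $a_h/500$ to at most $\kappa_h/500$. Hence
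$$\frac{\max\{a_L,\kappa_h\}}{1000}\le\eta_h\le\frac{a_L+\kappa_h}{500}.\tag{6}$$
In each round, define
$$X=g_\ell-g-\sum_{h=1}^L\big(z_h-\eta_hz_h^2\big).$$

Lemma 2 gives $E_t\sum_hz_h^2\le200/v_n$. Combine this with (6) and the individual moment bounds. Since $a_L\le a_n$, and $\kappa_{n+1}\le a_n$ when $n<L$,
$$E_t\sum_h\eta_hz_h^2\le\frac1{500}\Big(\frac{209\,a_n}{v_n}+16\sum_{h=1}^n\frac{\kappa_h}{v_h}\Big).$$
Lemma 3 now yields
$$E_t[X]\le2\epsilon-\frac{291}{500}\cdot\frac{a_n}{v_n}.$$

By (4) and Lemma 2, $|X|\le12/v_H$, and so $E_t[X^2]\le288/v_n$. Let $\lambda=a_L/500$. Since $v_H>a_H\ge a_L$, we have $|\lambda X|\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$E_t\big[e^{\lambda X}\big]\le\exp\big(\lambda E_t[X]+\lambda^2E_t[X^2]\big)\le e^{2\lambda\epsilon}.$$
Thus $\exp\big(\lambda\sum_{s\le t}(X_s-2\epsilon)\big)$ is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-\delta$, we have $\sum_{s\le t}X_s\le2\epsilon t+\log(1/\delta)/\lambda$ for all $t$.

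Adding Lemma 1 for the $L$ nodes on the route, we obtain
$$R_\ell(t)\le2\epsilon t+\frac{\log(1/\delta)}\lambda+\sum_{h=1}^L\frac{\log(K_h/q_h)}{\eta_h}.$$
Substituting (5) and the lower bound in (6) completes the proof. ∎

**Corollary 1.** With the default shares, $\epsilon$-Prod is blind and has the following guarantees on every finite or infinite tree.

(a) With probability at least $1-\delta$, for all leaves $\ell$ and all $t$,
$$R_\ell(t)\le2\epsilon t+O\big(W_\ell\log(W_\ell/\delta)/\epsilon\big).$$

(b) If $\ell$ has depth $L$ and its ancestors have at most $D$ children, then
$$E[R_\ell(T)]\le2\epsilon T+O(W_\ell\Lambda/\epsilon),\qquad\Lambda=\log D+\log(L+2)\log\log(L+2).$$

*Proof.* Let $B=(L+2)^2$ and $y_h=\pi_h/\pi_L$. Then $y_L=1$ and $y_{h-1}\ge2y_h$.

At most $1+\log_2B$ indices have $y_h\le B$, and the product of their values $1/q_h$ is at most $DB$. Over the other indices, the weights $B/y_h$ sum to at most 2. Hence
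$$\Lambda_\ell\le\log(DB)+(1+\log_2B)\log K_L+2\log(K_LD)=O(\Lambda).$$
Integrating the tail bound of Theorem 1 gives (b).

Taking $D$ to be the largest degree on the route, we have $D\le W_\ell$ and $L\le\log_2W_\ell$, so $\Lambda_\ell=O(\log W_\ell)$. For (a), apply Theorem 1 with $\delta/W_\ell$ and use $\sum_\ell1/W_\ell\le1$. ∎

The parameter can also be removed. At round $2^m$, let the root restart with $\epsilon=2^{-1-m/2}$, and let each node restart when it is told a new budget. Summing (b) over the phases gives $E[R_\ell(T)]=O(W_\ell\Lambda\sqrt T)$ for all $\ell$ and $T$. In particular, for $L\ge3$, the $\Omega(T^{(L-1)/L})$ bound of [11] does not extend to general policies.

## 6 Regret Lower Bound and the Price of Education

We begin with the consequence of blindness. When all leaves of a subtree have the same cost, no node in it can tell which of its children needs more jobs.

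**Lemma 4.** Let the root have $D$ children. Suppose that in each round the cost of a leaf depends only on the root port above it. Let $J$ be a set of rounds, determined by the root's history, in which the root uses port $u$. Then for every leaf $\ell$, some port numbering places $\ell$ below $u$ and satisfies
$$E\big[\#\{t\in J:\ell_t=\ell\}\big]\le E|J|\cdot D/W_\ell.$$

*Proof.* Let $j_0,\dots,j_L$ be the route to $\ell$, and attach $j_1$ to port $u$. Costs do not depend on any decision below the root. Hence the whole history of $j_h$, including its port choices, is unaffected by the numbering at $j_h$ and below.

For $h=1,\dots,L-1$ in turn, attach $j_{h+1}$ to the port of $j_h$ that receives the fewest jobs of $J$ in expectation. This divides the expected count by at least $|\mathcal C_{j_h}|$. ∎

We also need a standard change of measure. Let $N_\ell$ be the number of jobs that reach $\ell$ in $T$ rounds, and let $\mathrm{kl}$ denote the Bernoulli relative entropy.

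**Lemma 5.** Suppose that under $P$ and $P'$ the cost vectors are i.i.d. over rounds, with Bernoulli marginals. Suppose the marginals agree except at $\ell$, where the means are $p$ and $p'$. If $P(N_\ell\le s)\ge1/2$ for an integer $s\ge0$, then
$$P'(N_\ell\le s)\ge\tfrac14\exp\big(-2\min\{s,E_P[N_\ell]\}\,\mathrm{kl}(p,p')\big).$$

*Proof.* See Appendix C. ∎

Let $\mathcal S_D$ be the one-stage shape with $D$ leaves. The next theorem shows that the regret of a policy on $\mathcal S_D$ constrains its regret on every other tree with $D$ children at the root.

**Theorem 2.** There is a universal constant $c>0$ with the following property. Fix a blind policy, a horizon $T$, and $D\ge2$. Let $\beta=Q_{1/8}(\mathcal S_D)$ and $\bar\beta=\bar R(\mathcal S_D)$. For every shape $\mathcal S$ whose root has $D$ children, and every $\delta\le1/64$,
$$Q_\delta(\mathcal S)\ge c\min\Big\{T,\ \beta+\frac{W(\mathcal S)\,T\log(1/\delta)}\beta\Big\},$$
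$$\bar R(\mathcal S)\ge c\min\Big\{T,\ \bar\beta+\frac{W(\mathcal S)\,T}{\bar\beta}\Big\}.$$

*Proof.* If costs depend only on the root port, the system behaves exactly as on $\mathcal S_D$. Hence $Q_\delta(\mathcal S)\ge\beta$ and $\bar R(\mathcal S)\ge\bar\beta$.

In the first round, some port is used with probability at most $1/2$. Give it cost 0 and the other ports cost 1, and make all later costs zero. This shows that $\beta\ge1$ and $\bar\beta\ge1/2$.

Write $W=W(\mathcal S)$, choose $\ell$ with $W_\ell=W$, and set
$$\Delta=\min\Big\{\frac18,\ \frac{W\log(1/\delta)}{11000\,\beta}\Big\}.$$
For the first claim, it suffices to prove $Q_\delta(\mathcal S)\ge\Delta T/6000$. Since $Q_\delta(\mathcal S)\ge\beta$, we may assume
$$\Delta T\ge6000\,\beta.\tag{7}$$

*The leaf receives few jobs.* Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$. Under $P$, the leaves below root port 1 have cost $\mathbf 1\{\xi_t<1/2-\Delta\}$. All other leaves have cost $\mathbf 1\{\xi_t<1/2\}$.

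Call a job *external* if the root does not send it to port 1. Regret increments are nonnegative, and those of successive external jobs are independent Bernoulli$(\Delta)$ variables.

Let $n=\lceil20\beta/\Delta\rceil\le21\beta/\Delta$. By the Chernoff bound, a Binomial$(n,\Delta)$ variable is at most $\beta$ with probability at most $e^{-20/8}<1/8$. Since the system behaves as on $\mathcal S_D$, we also have $P(R(T)>\beta)\le1/8$. Thus, with probability at least $3/4$, fewer than $n$ jobs are external.

Some port $u\ne1$ receives at most $n/(D-1)$ of the first $n$ external jobs in expectation. By Lemma 4, there is a numbering that places $\ell$ below $u$ and under which at most $2n/W$ of these jobs reach $\ell$ in expectation. Fix this numbering, and let
$$s=\lfloor8n/W\rfloor\le\frac{168\,\beta}{\Delta W},\qquad A=\{N_\ell\le s\}.$$
Markov's inequality and a union bound give $P(A)\ge1/2$. By (7), $s<T/2$.

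*The leaf could have been the best.* Define $P'$ by changing the cost of $\ell$ to $\mathbf 1\{\xi_t<1/2-2\Delta\}$. We have $\mathrm{kl}(1/2,1/2-2\Delta)\le16\Delta^2$ and
$$32s\Delta^2\le\frac{5376\,\beta\Delta}W\le\min\Big\{\frac12\log\frac1\delta,\ 336\,\beta\Big\}.$$
Lemma 5 therefore gives
$$P'(A)\ge\tfrac14\max\big\{\sqrt\delta,\ e^{-336\beta}\big\}.\tag{8}$$

Under $P'$, the increments of $R_\ell$ are nonnegative. A job that misses $\ell$ contributes 1 whenever $\xi_t\in[1/2-2\Delta,1/2-\Delta)$. On $A$, at least $\lceil T/2\rceil$ jobs miss $\ell$. Applying the Chernoff bound to the first $\lceil T/2\rceil$ of them, and then (7) and (8), we get
$$P'\big(A,\ R(T)\le\Delta T/4\big)\le e^{-\Delta T/16}\le e^{-375\beta}<P'(A)/2.$$
Hence $P'(R(T)>\Delta T/4)>\sqrt\delta/8\ge\delta$. The same inequality holds for some fixed realization of the costs. This proves the first claim.

For the second claim, repeat the argument with $8\bar\beta$ in place of $\beta$ and with $\delta=1/64$. If (7) fails, the bound $\bar R(\mathcal S)\ge\bar\beta$ suffices. Otherwise, note that regret is nonnegative under both measures. Markov's inequality supplies $P(R(T)>8\bar\beta)\le1/8$, and the conclusion gives $E_{P'}[R(T)]\ge\Delta T/256$. ∎

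Combining the two bounds gives our main result.

**Theorem 3.** There is a universal constant $C$ with the following property. For every blind policy and horizon $T$, the root can choose $\epsilon$, as a function of its number of children, so that
$$Q_\delta^{\epsilon\text{-Prod}}(\mathcal S)\le C\,Q_\delta^{\text{policy}}(\mathcal S)$$
for all shapes $\mathcal S$ and all $\delta\le\min\{1/64,1/W(\mathcal S)\}$. In the same range,
$$\inf_{\text{blind policies}}Q_\delta(\mathcal S)=\Theta\Big(\min\Big\{T,\sqrt{W(\mathcal S)\,T\log(1/\delta)}\Big\}\Big).$$

*Proof.* Take $\epsilon=\beta/(2T)$, with $\beta$ from Theorem 2. Since $\log(W/\delta)\le2\log(1/\delta)$, Corollary 1(a) and the trivial bound $T$ match Theorem 2 up to a constant.

For the second statement, the lower bound follows from Theorem 2 and the arithmetic-geometric mean inequality. For the upper bound, take $\epsilon=\sqrt{W\log(1/\delta)/T}$ when this is less than one. ∎

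For expected regret, taking $\epsilon=\bar\beta/(2T)$ gives the same comparison within the factor $O(\Lambda)$ of Corollary 1(b). On trees of bounded degree, this factor is $O(\log L\log\log L)$, while $W\ge2^L$.

**Remark 2.** Consider the chain with $L$ binary decisions and $L+1$ leaves from [11, Section 6]. A centralized learner has expected regret $O(\sqrt{LT})$ [3]. Every blind policy has expected regret $\Omega(\min\{T,2^{L/2}\sqrt T\})$, even if it is designed for this shape. If it must also have regret $O(\sqrt T)$ on the two-leaf tree, the bound rises to $\Omega(\min\{T,2^L\sqrt T\})$.

A single-stage learner can combine $\sqrt T$ adversarial regret with logarithmic stochastic regret [23]. We next show that education prevents this for blind policies.

**Theorem 4.** Fix $0<p_1<p_2<1$ and a blind policy. On $\mathcal S_2$ with Bernoulli means $p_1,p_2$, let $m(T)$ be the expected number of jobs sent to the worse leaf. If $m(T)\le T/4$, then every shape with two children at the root satisfies
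$$\bar R(\mathcal S)\ge\frac{p_1T}{16}\exp\Big(-\frac{4\,\mathrm{kl}(p_2,p_1/2)\,m(T)}{W(\mathcal S)}\Big).$$
Consequently, if $\bar R(\mathcal S)\le C_0W(\mathcal S)^\alpha T^{1-\gamma}$ for all binary shapes and all $T$, where $0<\gamma\le\alpha$, then $m(T)=\Omega(T^{\gamma/\alpha})$.

*Proof.* Give all leaves below each root port the cost of the corresponding leaf of $\mathcal S_2$. Let $W_\ell=W(\mathcal S)$. By Lemma 4, some numbering places $\ell$ below the worse port, with $E[N_\ell]\le2m(T)/W_\ell\le T/4$.

Now lower the mean of $\ell$ to $p_1/2$, and apply Lemma 5 with $s=\lfloor T/2\rfloor$. Each job that misses $\ell$ has expected regret at least $p_1/2$. This gives the displayed bound.

For the consequence, use a complete binary tree whose $W$ is the largest power of two with $C_0W^\alpha T^{-\gamma}\le p_1/32$. For large $T$, we have $W=\Theta(T^{\gamma/\alpha})$. Either $m(T)>T/4$, or the exponential factor is at most $1/2$, which forces $m(T)=\Omega(W)$. ∎

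Thus a guarantee of $\mathrm{poly}(W)\sqrt T$ forces polynomial regret on every such two-leaf instance, however large its gap.

## 7 Partial Knowledge of the Topology

Agents may know a little about their children. For example, $\epsilon$-EXP3 checks whether they are leaves, and a registry might certify a coarse size class for each provider.

An *$M$-rating* is a function from shapes to a set of $M$ values. We extend Definition 1 by telling each node the rating of the subtree at each of its ports. Let $R^*(M,N,T)$ be the infimum, over ratings and policies, of the worst-case expected regret on trees with at most $N$ leaves. Both the rating and the policy may depend on $N$ and $T$.

**Theorem 5.** Let $N\ge2$ and $\Gamma=M(N^{1/M}-1)$. For universal constants $c,C>0$,
$$c\min\big\{T,\ 2^{\Gamma/2}\sqrt T\big\}\le R^*(M,N,T)\le C\,e^{3\Gamma}\sqrt T.$$

*Proof of the upper bound.* Let $b=N^{1/M}$, and let $n_i$ be the number of leaves in the subtree of $i$. Use the rating $\rho_i=\min\{\lfloor\log_bn_i\rfloor,M-1\}$, so that $b^{\rho_i}\le n_i\le b^{\rho_i+1}$. Run $\epsilon$-Prod with shares $q_j$ proportional to $b^{\rho_j}$.

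Consider an edge from $i$ to $j$ on a route. If $\rho_i=\rho_j=\rho$, then $\log(1/q_j)\le(n_i-n_j)/b^\rho$. For each $\rho$, these terms sum to at most $b-1$.

If $\rho_i>\rho_j$, then $1/q_j\le n_i/b^{\rho_j}\le b^{2(\rho_i-\rho_j)}$. These factors multiply to at most $N^2$.

Since $\Gamma\ge\log N$, we obtain $1/\pi_L\le N^2e^\Gamma\le e^{3\Gamma}$. Also, $L\le N$ gives $\Lambda_\ell\le3\Gamma+N\log K_N=O(e^{2\Gamma})$. Integrate Theorem 1 with $\epsilon=e^{3\Gamma}/\sqrt T$. If this value is at least one, the claim is trivial.

*Proof of the lower bound.* Fix a rating. For each of its values, take the smallest number of leaves of a shape with that value. Let $1=s_1<\dots<s_{M'}$ be the distinct such numbers that are at most $N$, and let $s_{M'+1}=N$. For $x\in[1,N]$, let $\sigma(x)$ be the largest of $s_1,\dots,s_{M'}$ not exceeding $x$. Then
$$\int_1^N\frac{dx}{\sigma(x)}=\sum_{i=1}^{M'}\Big(\frac{s_{i+1}}{s_i}-1\Big)\ge\Gamma.\tag{9}$$
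The last step is the arithmetic-geometric mean inequality, after padding the list of ratios with $M-M'$ ones.

Let $\mathcal T_0$ be a single leaf $\ell$. Form $\mathcal T_{h+1}$ by joining, under a new root, $\mathcal T_h$ and a smallest shape with the same rating. If $\mathcal T_h$ has $m_h\le N$ leaves, then $m_{h+1}-m_h\le\sigma(m_h)$. Since $\sigma$ is nondecreasing, each step covers at most one unit of the integral in (9). The largest $L$ with $m_L\le N$ therefore satisfies $L\ge\max\{1,\Gamma-1\}$.

In $\mathcal T_L$, every ancestor of $\ell$ has two children with equal ratings, so swapping them leaves its rating inputs unchanged. Give all leaves a common Bernoulli$(1/2)$ cost. The proof of Lemma 4, now applied at the root as well, gives a numbering with $E[N_\ell]\le T2^{-L}\le T/2$.

Lower the mean of $\ell$ by $\Delta=\frac18\min\{1,\sqrt{2^L/T}\}$. The relative entropy between the two transcripts is at most $4\Delta^2T2^{-L}\le1/16$. By Pinsker's inequality, $\ell$ now receives at most $3T/4$ jobs in expectation. The expected regret is at least $\Delta T/4$, as required. ∎

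Writing $x=(\log N)/M$, we have $\Gamma=(\log N)(e^x-1)/x$. Hence regret $\mathrm{poly}(N)\sqrt T$ is attainable if and only if $M=\Omega(\log N)$. The best one-bit rating still leaves a factor $\exp(\Theta(\sqrt N))$.

## 8 Conclusion

We have characterized the high-probability regret of multi-stage systems whose agents do not know what lies below them. Up to a universal constant, the only choice available is the rate $\epsilon$ at which the root pays for education. The $\epsilon$-Prod algorithm realizes every such choice with local decisions, and the remaining cost is set by the branching product of the best route.

For expected regret, our upper and lower bounds still differ by a factor $O(\log D+\log L\log\log L)$. We do not know whether this factor can be removed. The numerical constants have not been optimized.

## Appendix A: Proof of Lemma 2

Let $m=\min\{n+1,L\}$. If the job reaches $j_h$ with $h\le m$, it carries the value $v_h$. If it passes beyond $j_{n+1}$, it carries the value 0. Hence the nodes from $j_{n+1}$ onward do not update, and $z_h=0$ for $h>m$.

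Define $G_h=I_hg/v_h$ for $h\le n$, and $G_{n+1}=0$. Let
$$\psi_h=\min\Big\{1,\frac{a_h}{v_h}\Big\},\qquad d_h=\frac1{v_{h-1}}\Big(\psi_h-\frac{b_{h-1}}{v_{h-1}}\Big).$$
By (3), for $1\le h\le m$,
$$z_h=G_h-G_{h-1}+2I_{h-1}d_h.\tag{10}$$

The sequence $G_h$ is nondecreasing up to $h=H$ and is zero afterward. Therefore $\sum_{h\le m}|G_h-G_{h-1}|\le2/v_H$.

For $1\le h\le H$, we have $a_h\le b_{h-1}$ and $a_h<v_h\le v_{h-1}$. Thus
$$d_h\le\frac{a_h}{v_{h-1}}\Big(\frac1{v_h}-\frac1{v_{h-1}}\Big)\le\frac1{v_h}-\frac1{v_{h-1}}.$$
The right side is nonnegative, so the positive parts of $d_1,\dots,d_H$ sum to at most $1/v_H$.

In the other direction, $b_{h-1}/v_{h-1}\le\psi_{h-1}$. For $H\ge1$, summation by parts gives
$$-\sum_{h=1}^Hd_h\le\sum_{h=1}^H\frac{\psi_{h-1}-\psi_h}{v_{h-1}}\le\frac{\psi_0}{v_0}+\sum_{h=1}^{H-1}\psi_h\Big(\frac1{v_h}-\frac1{v_{h-1}}\Big)\le\frac1{v_H}.$$
Since $|d|=2\max\{d,0\}-d$, we obtain $\sum_{h\le H}|d_h|\le3/v_H$. The only other index $h\le m$ that can have $I_{h-1}=1$ is $H+1$, and $|d_{H+1}|\le1/v_H$. Substituting into (10) gives $\sum_h|z_h|\le10/v_H$.

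Next, $H=h$ has conditional probability $v_h-v_{h+1}$ for $h<n$, and $H=n$ has conditional probability $v_n$. Hence
$$E_t\big[v_H^{-2}\big]=\sum_{h<n}\frac{v_h-v_{h+1}}{v_h^2}+\frac1{v_n}\le\sum_{h<n}\Big(\frac1{v_{h+1}}-\frac1{v_h}\Big)+\frac1{v_n}\le\frac2{v_n}.$$

Finally, (3) gives $|z_h|\le\mathbf 1\{h\le n\}I_h/v_h+3I_{h-1}/v_{h-1}$ for $h\le m$. Since $E_t[(I_h/v_h)^2]=1/v_h$, the remaining two moment bounds follow from the triangle inequality in $L^2$. ∎

## Appendix B: Proof of Lemma 3

Sum (10) over $h\le m$. We have $G_0=g$, and $E_t[G_m]=g_\ell\mathbf 1\{n=L\}$. Using $E_t[I_{h-1}]=v_{h-1}$ and $a_h-b_h=\kappa_h$, we get
$$E_t\Big[g+\sum_hz_h\Big]=g_\ell\mathbf 1\{n=L\}+2\psi_m-2b_0+2\sum_{h=1}^{m-1}\frac{\kappa_h}{v_h}.$$

If $n=L$, then $m=L$ and $2\psi_m=2a_L/v_L\ge(a_L+2\kappa_L)/v_L$. If $n<L$, then $m-1=n$ and $2\psi_m=2\ge g_\ell+a_n/v_n$. In both cases the claim follows from $b_0\le\epsilon$.

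For jobs that leave the route, this proof and that of Lemma 2 use only $g\in[0,1]$. This is why Theorem 1 places no condition on nodes off the route. ∎

## Appendix C: Proof of Lemma 5

Consider the transcript consisting of the seed, the routes, and the observed costs. Stop it after round $T$, or just before the $(s+1)$-st cost from $\ell$ is revealed, whichever comes first. The stopped transcript determines the event $A=\{N_\ell\le s\}$.

By the chain rule, the relative entropy between its two laws is $E_P[\min\{N_\ell,s\}]\,\mathrm{kl}(p,p')$. By data processing, this is at least
$$\mathrm{kl}\big(P(A),P'(A)\big)\ge P(A)\log\frac1{P'(A)}-\log2.$$
Using $P(A)\ge1/2$ and rearranging proves the lemma. ∎
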